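\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs,xspace,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\renyi}{R\'enyi\xspace}
\newcommand{\E}{\operatorname{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\ensuremath{\epsilon}}
\newcommand{\epsdelta}{\ensuremath{(\eps,\delta)}\xspace}
\newcommand{\rr}{\operatorname{rr}}
\newcommand{\leader}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{A Sharp Threshold Between\\ Approximate and \renyi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate differential privacy tolerates a total loss of privacy with probability $\delta$, and \renyi differential privacy (RDP) does not. We determine how small $\delta$ must be for every \epsdelta-private mechanism to be statistically indistinguishable from an RDP mechanism with the same input and the same \eps. For $n$ records the threshold is $\binom nk^{-1\pm o(1)}$, where $k$ is an explicit function of the RDP budget curve and the output length $B$. It is about $\log B/\log\frac{\alpha}{\alpha-1}$ for RDP of order $\alpha$, and $\sqrt{B/\rho}$ for $\rho$-concentrated privacy. Below the threshold, a negligible change makes any mechanism RDP. Above it, some mechanism is at distance almost 1 from all RDP mechanisms.

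In particular, a quasi-polynomially small $\delta$ suffices at any fixed order for outputs of polynomial length. A merely negligible $\delta$ does not, even for mechanisms that run in polynomial time.
\end{abstract}

\section{Introduction}

An \epsdelta-differential privacy guarantee is silent about an event of probability $\delta$. On that event the mechanism may exceed its budget slightly, or it may print somebody's record. Excluding the second possibility was one of Mironov's main reasons for introducing \renyi differential privacy~\cite{Mironov17}. He also cautioned that the customary remedy, taking $\delta$ negligible in the number $n$ of contributors, does not remove every kind of leakage.

This raises the question of whether the permission to fail completely is ever needed. Suppose that we are handed an \epsdelta-private mechanism. Can we move its output distribution by a negligible amount, on every dataset, so that it becomes RDP? We call such a modification a \emph{repair}. A repair uses no additional data and inherits all accuracy guarantees of the original, whether they are worst-case or distributional. Wherever repairs exist, the stronger definition has no statistical cost.

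For two fixed datasets one can simply delete the bad event. The difficulty is that each dataset has many neighbors, and a correction made for one of them creates violations for the others. To our knowledge, general repairs were available only for $\delta$ exponentially small in the output length $B$. For a fixed \renyi order, the known obstructions applied only to $\delta$ inverse polynomial in $B$.

We close this gap, up to a factor $1+o(1)$ in $\log 1/\delta$. To an RDP budget curve we attach a number $k$, its \emph{quorum}. Roughly, a mechanism that obeys the curve cannot publish a secret of length $B$ unless $k$ people hold it. The threshold for repair is
\[
\delta=\binom nk^{-1\pm o(1)}.
\]
This one law covers RDP of a single order, RDP tracked at finitely many orders, and concentrated differential privacy with or without truncation. For a fixed order and outputs of length $n^{\Theta(1)}$, the threshold is $n^{-\Theta(\log n)}$.

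The two directions have a common explanation. Below the threshold, one can afford to discard all outputs that would become implausible if some $k$ records were erased. We show how to turn this robustness into a prescribed tail for the privacy loss. Above the threshold, an \epsdelta-private mechanism can publish, on almost every run, a long secret held by fewer than $k$ people.

The paper is organized as follows. Section~\ref{s:dp} recalls the definitions and earlier work. Section~\ref{s:quorum} defines the quorum and states the results, with examples in Table~\ref{tab:thresholds}. Section~\ref{s:repair} constructs the repair. Section~\ref{s:secrets} builds mechanisms that have no repair, including one that runs in polynomial time. Section~\ref{s:discussion} discusses consequences, and Section~\ref{s:conclusions} lists open questions.

\section{Differential Privacy With and Without $\delta$}\label{s:dp}

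A dataset is an element of $\X^n$, and two datasets are \emph{adjacent} if they differ in at most one record. A mechanism $f$ assigns to each dataset $D$ a distribution $f(D)$ on a countable range $\R$. We write $f(D)(A)$ for the probability of $A\subseteq\R$. The \emph{distance} between mechanisms $f$ and $g$ is
\[
\sup_{D,A}\,|f(D)(A)-g(D)(A)|.
\]
Logarithms are natural, and \emph{negligible} means $n^{-\omega(1)}$.

\leader{\epsdelta-Differential privacy~\cite{DMNS06,ODO}.} A mechanism $f$ is \epsdelta-DP if
\[
f(D)(A)\le e^\eps f(D')(A)+\delta
\]
for all adjacent $D,D'$ and all $A$. The case $\delta=0$ is pure differential privacy. By induction, datasets that differ in at most $s$ records satisfy the same inequality with parameters $(s\eps,\,se^{s\eps}\delta)$. This is known as group privacy.

\leader{\renyi differential privacy~\cite{Mironov17}.} For $\alpha>1$ let
\[
D_\alpha(P\|Q)\triangleq\frac1{\alpha-1}\log\sum_y P(y)^\alpha Q(y)^{1-\alpha}.
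\]

\begin{definition}[Budget curve]
A budget curve is a function $c\colon(1,\infty)\to(0,\infty]$ that is finite somewhere. A mechanism $g$ \emph{obeys} $c$ if $D_\alpha(g(D)\|g(D'))\le c(\alpha)$ for all $\alpha>1$ and all adjacent $D,D'$. The curve is \emph{growing} if there is a constant $0<a\le1$ with $c(\alpha)\ge a\alpha^a$ for all $\alpha$.
\end{definition}

The definition of $(\alpha,\eps)$-RDP corresponds to the curve that equals \eps\ at $\alpha$ and is infinite elsewhere. Zero-concentrated differential privacy, or $\rho$-zCDP~\cite{DR16,BS16}, is the curve $\rho\alpha$. Its truncated version~\cite{BDRS18} makes that curve infinite beyond some order. All of these are growing. The constant curve, which expresses pure differential privacy, is not.

We write $\rr_\eps(\alpha)$ for the divergence of order $\alpha$ between the two output distributions of \eps-DP randomized response. It satisfies $\rr_\eps(\alpha)<\eps$ and $\rr_\eps(\alpha)\le\alpha\eps^2/2$~\cite[Proposition 3.3]{BS16}. We also use the probability preservation inequality~\cite[Proposition 10]{Mironov17}:
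\begin{equation}\label{eq:preserve}
P(A)\le\left(e^{D_\alpha(P\|Q)}\,Q(A)\right)^{(\alpha-1)/\alpha}.
\end{equation}

\leader{Removing $\delta$ from a given mechanism.} De~\cite{De12} separated pure from approximate differential privacy even when $\delta$ is negligible. In the other direction, it is folklore that mixing in a uniformly random output gives pure privacy if $\delta\ll1/|\R|$. Lin et al.~\cite{LWMW25} develop this into a general purification method, which again needs $\delta$ exponentially small in $B=\log|\R|$.

The standard obstruction for \renyi divergences is the task of publishing a string that many records share. Under \epsdelta-DP, $O(\eps^{-1}\log 1/\delta)$ copies are enough. At a fixed \renyi order the number of copies grows like $\log B$; see Bun et al.~\cite{BDRS18} and Blanc et al.~\cite{BPP25} for bounds of this kind. This rules out a repair only down to $\delta=B^{-\Theta(1)}$.

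\leader{Reductions that use more data.} For tasks on independent samples, Bun et al.~\cite{BGH23} reduce $\delta$ at a roughly quadratic cost in sample size. Blanc et al.~\cite{BPP25} obtain RDP with a sample size that is polynomial in the original one and depends on $\log\log|\R|$. These reductions produce a new algorithm for a larger sample. They do not preserve the behavior of a mechanism on a given dataset.

\leader{Borrowed tools.} The lower envelopes in Section~\ref{s:repair} are a bounded-depth form of the envelope with which Borgs et al.~\cite{BCSZ18} extend pure mechanisms. Stability under all small deletions appears in the work of Ghazi et al.~\cite{GKKMMZ23} on user-level privacy. Lemma~\ref{lemma:converse} rests on an integral formula of Balle et al.~\cite{BBG18} and on the extremality of randomized response~\cite{KOV15}. Section~\ref{s:secrets} uses propose-test-release~\cite{DL09}, a linear program as a low-sensitivity score in the manner of Blocki et al.~\cite{BBDS13}, and the designs of Nisan and Wigderson~\cite{NW94}. We prove the forms of these tools that we need.

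\section{The Quorum of a Budget Curve}\label{s:quorum}

For a budget curve $c$ and $u\ge0$, define
\[
G(u)\triangleq\inf_{\alpha>1}\left\{c(\alpha)+\frac u{\alpha-1}\right\},\qquad \Phi(u)\triangleq u+G(u).
\]
The value $G(u)$ is the \eps\ that the usual conversion from RDP~\cite[Proposition 3]{Mironov17} reports at $\delta=e^{-u}$. We write $\Phi^j$ for the $j$-fold iterate of $\Phi$.

\begin{definition}[Quorum]
Let $v_j\triangleq\Phi^j(0)$. The quorum of $c$ at length $B$ is
\[
\tau(B)\triangleq\min\{j: v_j\ge B\}.
\]
\end{definition}

Elementary properties of $G$ and $\tau$ are collected in the Appendix (Propositions~\ref{prop:basic} and~\ref{prop:startup}). The name is explained by the following form of group privacy.

\begin{proposition}\label{prop:attack}
Let $g$ obey $c$. Let datasets $D,D'$ and a set $A\subseteq\R$ be jointly random, where $D$ and $D'$ always differ in at most $s$ records. If $\E[g(D)(A)]\ge e^{-u}$, then
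\[
\E[g(D')(A)]\ge e^{-\Phi^s(u)}.
\]
\end{proposition}
\begin{proof}
Join $D$ to $D'$ by a path $D^{(0)},\dots,D^{(s)}$ of adjacent datasets, and put $p_j=\E[g(D^{(j)})(A)]$. Whenever $c(\alpha)$ is finite, (\ref{eq:preserve}) and Jensen's inequality give $p_j\le(e^{c(\alpha)}p_{j+1})^{(\alpha-1)/\alpha}$. Optimizing over $\alpha$ yields $\log 1/p_{j+1}\le\Phi(\log 1/p_j)$. The claim follows because $\Phi$ is increasing.
\end{proof}

For example, suppose that $s$ people hold a secret drawn uniformly from $e^B$ values, and that $g$ prints it with probability $1/2$. Let $D'$ carry an independent secret. Then $B\le\Phi^s(\log2)$, so $s\ge\tau(B)-\tau(\log 2)$.

Our main result is that the quorum locates the boundary between the two definitions.

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix a growing budget curve $c$ and constants $\eps>0$ and $0<\zeta<1$. Let $B=B(n)$ and $k=\tau(B)$ satisfy
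\begin{equation}\label{eq:regime}
\frac{\log B}{\log\log n}\to\infty,\qquad k\le n^{1-\Omega(1)}.
\end{equation}
The following hold for all large $n$.
\begin{enumerate}
\item[(a)] Assume that $\inf_\alpha\{c(\alpha)-\rr_\eps(\alpha)\}>0$. If $\delta\le\binom nk^{-1-\zeta}$, then every \epsdelta-DP mechanism with $\log|\R|\le B$ is at negligible distance from a mechanism that obeys $c$.
\item[(b)] For $\delta=\binom nk^{-1+\zeta}$ there is an \epsdelta-DP mechanism with $\log|\R|\le B$ whose distance from every mechanism that obeys $c$ is $1-n^{-\omega(1)}$.
\end{enumerate}
The bounds in (a) are uniform over the mechanism and over the record set $\X$.
\end{theorem}

The assumption in (a) says that the curve has room to spare for \eps-DP randomized response, which is itself one of the mechanisms to be repaired. It holds for $(\alpha,\eps)$-RDP with the same \eps, and for $\rho$-zCDP with any $\rho>\eps^2/2$.

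\begin{table*}
\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{Target definition} & $\Phi(u)$ & \textbf{Quorum $k$} & \textbf{$\log 1/\delta$ at the threshold}\\
\midrule
$(\alpha,\eps)$-RDP & $\frac{\alpha}{\alpha-1}u+\eps$ & $\log B\big/\log\frac\alpha{\alpha-1}$ & $\log n\cdot\log B\big/\log\frac\alpha{\alpha-1}$\\
\midrule
$\rho$-zCDP truncated at order $\bar\alpha$ & $\frac{\bar\alpha}{\bar\alpha-1}u+\rho\bar\alpha$ for large $u$ & $\log B\big/\log\frac{\bar\alpha}{\bar\alpha-1}$ & $\log n\cdot\log B\big/\log\frac{\bar\alpha}{\bar\alpha-1}$\\
\midrule
$\rho$-zCDP & $(\sqrt u+\sqrt\rho)^2$ & $\sqrt{B/\rho}$ & $\sqrt{B/\rho}\cdot\log(n/\sqrt B)$\\
\bottomrule
\end{tabular}
\end{center}
\caption{Instances of Theorem~\ref{thm:main} when $B\le n^{O(1)}$ and (\ref{eq:regime}) holds. The last two columns omit factors $1+o(1)$.}\label{tab:thresholds}
\end{table*}

The mechanism in part (b) has records of superpolynomial length. The second theorem shows that the failure of negligible $\delta$ does not depend on this.

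\begin{theorem}[Negligible $\delta$ is not enough]\label{thm:efficient}
There is a polynomial-time mechanism on $n$ records of at most $n$ bits each that is \epsdelta-DP with
\[
\eps=1/\log n,\qquad \delta=n^{-\Omega(\log n/\log\log n)},
\]
and has the following property. For every fixed $\alpha>1$, its distance from every $(\alpha,n^{1/23})$-RDP mechanism is $1-n^{-\omega(1)}$.
\end{theorem}

\section{From \epsdelta-DP to RDP}\label{s:repair}

The repair has two steps. The first trades one \epsdelta guarantee for $J$ simultaneous guarantees, whose additive terms can decrease as fast as we like. The second converts these guarantees into a budget curve.

\begin{proposition}[Many guarantees from one]\label{prop:ladder}
Let $f$ be \epsdelta-DP, let $1\le J\le n/2$, and put
\[
\bar\delta\triangleq J^2e^{J\eps}\binom nJ\delta.
\]
Let $0<\eta<1$ and let $\nu$ be a distribution on $\R$. Let $w_0\ge\dots\ge w_J>0$ sum to 1 and have nondecreasing ratios $w_{j-1}/w_j$. Then there is a mechanism $g$ such that:
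\begin{enumerate}
\item its distance from $f$ is at most $(n+1)\eta+\bar\delta$;
\item it is $(\eps,3e^\eps\bar\delta)$-DP;
\item for each $1\le j\le J$ it is $(\eps_j,\delta_j)$-DP, where
\[
\eps_j\triangleq\eps+2\log\frac1\eta+\log\frac{w_{j-1}}{w_j},\qquad \delta_j\triangleq\sum_{l\ge j}w_l;
\]
\item $g(D)\ge\eta\nu$ pointwise for every $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a default record. For $S\subseteq[n]$, let $D^S$ be $D$ with the records in $S$ overwritten by the default, and abbreviate $D^{\{i\}}$ to $D^i$. For $0\le j\le J$ define a measure on $\R$ by
\[
m_j(D)(y)\triangleq\min_{|S|\le j}e^{\eps|S|}f(D^S)(y).
\]

These measures have two properties. First, $(D^i)^S=D^{S\cup\{i\}}$ and $|S\cup\{i\}|\le|S|+1$. Therefore, for all $i$ and all $j<J$,
\begin{equation}\label{eq:step}
m_{j+1}(D)\le e^\eps m_j(D^i).
\end{equation}
This inequality has no additive error. Second,
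\[
0\le f(D)-m_j(D)\le\!\!\sum_{1\le|S|\le J}\!\!\left(f(D)-e^{\eps|S|}f(D^S)\right)_+.
\]
There are at most $J\binom nJ$ summands, and by group privacy each has mass at most $Je^{J\eps}\delta$. Thus $m_j(D)$ has mass at least $1-\bar\delta$.

Define
\[
h(D)\triangleq(1-\eta)\sum_{l=0}^Jw_l\,m_{J-l}(D)+\kappa(D)\,\nu,
\]
where $\kappa(D)$ makes the total mass 1. Then $\eta\le\kappa(D)\le\min(1,\eta+\bar\delta)$. Let $T\subseteq[n]$ contain each index independently with probability $\eta$, and set
\[
g(D)\triangleq\E_T\,h(D^T).
\]
Claim 4 is immediate.

The mechanism $(1-\eta)f+\eta\nu$ is \epsdelta-DP. It is within $\eta$ of $f$ and within $\bar\delta$ of $h$. Since $\Pr[T\ne\emptyset]\le n\eta$, claim 1 follows. It also follows that $h$ is $(\eps,\delta+(1+e^\eps)\bar\delta)$-DP. Overwriting the records in $T$ preserves adjacency, and $\delta\le\bar\delta$, which gives claim 2.

For claim 3, fix $j$ and put $L=e^\eps w_{j-1}/(\eta w_j)$. For $l<j$, inequality~(\ref{eq:step}) and the monotonicity of the ratios give
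\[
w_l\,m_{J-l}(D)\le L\,w_{l+1}\,m_{J-(l+1)}(D^i).
\]
Moreover, $\kappa(D)\le1\le L\kappa(D^i)$. The terms of $h(D)$ with $l\ge j$ have total mass at most $\delta_j$. Hence, for all $D$, $i$ and $A$,
\[
h(D)(A)\le L\,h(D^i)(A)+\delta_j.
\]
Now let $D$ and $D'$ differ only in record $i$, so that $D^{T\cup\{i\}}=(D')^{T\cup\{i\}}$. Applying the last inequality to $D^T$,
\begin{align*}
g(D)(A)&\le L\,\E_T\!\left[h\big((D')^{T\cup\{i\}}\big)(A)\right]+\delta_j\\
&=L\,\E_T\!\left[h\big((D')^{T}\big)(A)\;\middle|\;i\in T\right]+\delta_j\\
&\le(L/\eta)\,g(D')(A)+\delta_j.
\end{align*}
Finally, $L/\eta=e^{\eps_j}$.
\end{proof}

A mechanism that obeys $c$ is $(G(u),e^{-u})$-DP for all $u>0$. The next lemma is an approximate converse.

\begin{lemma}\label{lemma:converse}
Fix a growing curve $c$ and $\eps>0$ such that $c\ge\rr_\eps+\gamma$ for some $\gamma>0$. Fix $0<\lambda<1$ and $C\ge1$. The following holds for all large enough $U$. If a mechanism is $(\eps,e^{-U})$-DP, and is $(\lambda G(u),Ce^{-u})$-DP for every $u\ge U$, then it obeys $c$.
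\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the output distributions on two adjacent datasets. Letting $u\to\infty$ shows that they have the same support. Put
\[
H_x(P\|Q)\triangleq\max_A\{P(A)-e^xQ(A)\}.
\]
Taylor's formula for $z\ge0$ reads
\begin{multline*}
z^\alpha=1+\alpha(z-1)+\alpha(\alpha-1)\int_1^\infty t^{\alpha-2}(z-t)_+\,\mathrm dt\\
+\alpha(\alpha-1)\int_0^1t^{\alpha-2}(t-z)_+\,\mathrm dt.
\end{multline*}
Set $z=P(y)/Q(y)$, average over $y\sim Q$, and substitute $t=e^{\pm x}$. This gives
\begin{multline}\label{eq:integral}
e^{(\alpha-1)D_\alpha(P\|Q)}=1+\alpha(\alpha-1)\int_0^\infty\Big\{e^{(\alpha-1)x}H_x(P\|Q)\\
+e^{-\alpha x}H_x(Q\|P)\Big\}\,\mathrm dx.
\end{multline}

For randomized response, $H_x$ in either direction equals
\[
H^*_x\triangleq(e^\eps-e^x)_+/(e^\eps+1).
\]
We claim that $H_x(P\|Q)\le H^*_x+e^{-U}$ for all $x\ge0$. This is clear if $x\ge\eps$. Otherwise, apply the $(\eps,e^{-U})$ guarantee to $A$ and to its complement:
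\begin{align*}
P(A)-e^\eps Q(A)&\le e^{-U},\\
e^\eps P(A)-Q(A)&\le e^{-U}+e^\eps-1.
\end{align*}
Add these with weights $\frac{e^{x+\eps}-1}{e^{2\eps}-1}$ and $\frac{e^\eps-e^x}{e^{2\eps}-1}$, which are nonnegative and sum to at most 1. The left side becomes $P(A)-e^xQ(A)$, and the claim follows.

Let $x_{-1}=0$ and $x_i=\lambda G(U+i)$ for $i\ge0$. Then $x_i\to\infty$ by Proposition~\ref{prop:basic}. For $x\in[x_{i-1},x_i)$, and in both directions,
\[
H_x\le H^*_x+Ce^{1-U-i}.
\]
For $i=0$ this follows from the claim, and for $i\ge1$ from the hypothesis at $u=U+i-1$.

Fix $\alpha$ with $c(\alpha)<\infty$. By the definition of $G$,
\[
(\alpha-1)x_i\le\lambda(\alpha-1)c(\alpha)+\lambda(U+i).
\]
Compare (\ref{eq:integral}) with the same identity for randomized response. On $[x_{i-1},x_i)$, bound both exponential weights by $e^{(\alpha-1)x_i}$ and the length of the interval by $G(U+i)$. We obtain
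\begin{multline*}
e^{(\alpha-1)D_\alpha(P\|Q)}\le e^{(\alpha-1)\rr_\eps(\alpha)}\\
+\alpha(\alpha-1)\,e^{\lambda(\alpha-1)c(\alpha)}\,R(U),
\end{multline*}
where
\[
R(U)\triangleq2eC\sum_{i\ge0}G(U+i)\,e^{-(1-\lambda)(U+i)}.
\]
Since $G$ grows at most linearly, $R(U)\to0$ as $U\to\infty$. After division by $e^{(\alpha-1)c(\alpha)}$, the upper bound is at most
\[
e^{-\gamma(\alpha-1)}+R(U)\,\alpha(\alpha-1)\,e^{-(1-\lambda)\gamma(\alpha-1)}.
\]
The function
\[
\frac{\alpha(\alpha-1)e^{-(1-\lambda)\gamma(\alpha-1)}}{1-e^{-\gamma(\alpha-1)}}
\]
is bounded on $(1,\infty)$, being continuous with finite limits at both ends. For large $U$ the preceding expression is therefore at most 1 for all $\alpha$ at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put
\[
\xi=\zeta/5,\qquad u^*=2k\log n,\qquad U=\frac\zeta2\log\binom nk.
\]
By~(\ref{eq:regime}) we have $U=\Theta(u^*)$, and clearly $U\le u^*$. Proposition~\ref{prop:startup} gives $k\to\infty$ and $\tau(u^*)=o(k)$. Together with the concavity of $G$, it also gives
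\[
G(U)\ge(U/u^*)\,G(u^*)=\omega(\log n).
\]

We apply Proposition~\ref{prop:ladder} with $\nu$ uniform on $\R$ and
\[
J=\left\lceil\frac{k+\tau(u^*)}{1-\xi}\right\rceil,\quad \log\frac1\eta=\min\left\{\frac{\xi G(U)}5,\,k\log n\right\}.
\]
The weights are $w_j\propto e^{-u_j}$, where
\[
u_0=0,\qquad u_{j+1}=u_j+(1-\xi)G(u_j).
\]
The increments of $u_j$ are nondecreasing and at least $G(0)/2$. Hence the weights are admissible, and $\delta_j\le Ce^{-u_j}$ with $C=1/(1-e^{-G(0)/2})$. By Proposition~\ref{prop:basic},
\begin{equation}\label{eq:bottom}
u_J\ge v_{k+\tau(u^*)}\ge B+u^*.
\end{equation}

For large $n$ we have $k\le J\le(1+\zeta/3)k\le n/2$. Log-concavity of binomial coefficients gives $\binom nJ\le\binom nk^{J/k}$. Also $J^2e^{J\eps}=\binom nk^{o(1)}$. Therefore
\[
3e^\eps\bar\delta\le\binom nk^{-2\zeta/3+o(1)}\le e^{-U}.
\]
So $g$ is $(\eps,e^{-U})$-DP. Both $\eta$ and $e^{-U}$ are negligible, and hence so is the distance from $g$ to $f$.

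It remains to check the second hypothesis of Lemma~\ref{lemma:converse}, with $\lambda=1-\xi/2$. For large $n$,
\[
\eps+2\log(1/\eta)+\log2\le\xi G(U)/2.
\]
Consequently, whenever $u\ge\max(U,u_{j-1})$,
\begin{equation}\label{eq:room}
\eps_j+\log2\le\frac\xi2G(U)+(1-\xi)G(u_{j-1})\le\lambda G(u).
\end{equation}
Take any $u\ge U$.

Case I: $u\le u_J$. Choose $j$ with $u_{j-1}<u\le u_j$. Then $\eps_j\le\lambda G(u)$ by~(\ref{eq:room}), and $\delta_j\le Ce^{-u}$.

Case II: $u>u_J$. By~(\ref{eq:bottom}), $\delta_J\le Ce^{-B-u^*}\le\eta/|\R|$. By claim 4 of Proposition~\ref{prop:ladder}, this is at most $g(D')(A)$ for every $D'$ and every nonempty $A$. Thus $g$ is $(\eps_J+\log2,0)$-DP, and (\ref{eq:room}) applies with $j=J$.

In both cases $g$ is $(\lambda G(u),Ce^{-u})$-DP. Since $U\to\infty$, Lemma~\ref{lemma:converse} shows that $g$ obeys $c$.
\end{proof}

\begin{remark}[Short records instead of short outputs]\label{rem:records}
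Suppose that $c$ is infinite beyond some order $\bar\alpha$, as it is for RDP of a single order. Then part (a) also holds for an arbitrary countable range, provided that $\log|\X|\le B$.

To see this, take any $\nu$. Before running $g$, replace each record independently with probability $\eta$ by a uniformly random one. This costs $n\eta$ in distance and preserves claims 2 and 3. It also gives pure privacy with parameter $\log(|\X|/\eta)\le B+u^*$. Since $G(u)\ge u/(\bar\alpha-1)$, the $u_j$ grow geometrically. Increasing $J$ by a constant thus ensures that $\lambda G(u_J)\ge B+u^*$, which settles Case II.
\end{remark}

\section{Secrets of Small Groups}\label{s:secrets}

Both mechanisms in this section check that the dataset is nearly consistent, choose a small group at random, and publish information that the group could have altered by itself. Privacy holds because a random group is very unlikely to be concentrated on the few inconsistent records. The check is the following version of propose-test-release.

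\begin{lemma}\label{lemma:ptr}
Let $\sigma\colon\X^n\to[0,\infty)$ change by at most 1 between adjacent datasets, and let $r,\eps''>0$ and $\eps'\ge0$. Suppose that
\[
f_0(D)(A)\le e^{\eps'}f_0(D')(A)+\delta'
\]
for all $A$ and all adjacent $D,D'$ with $\sigma(D)\le r$. Let $f$ add Laplace noise of scale $1/\eps''$ to $\sigma(D)$, run $f_0(D)$ if the result is at most $r/2$, and output $\bot$ otherwise. Then $f$ is
\[
(\eps'+\eps'',\ \delta'+e^{-\eps''r/2})\text{-DP}.
\]
If $\sigma(D)=0$, the test fails with probability at most $e^{-\eps''r/2}$.
\end{lemma}
\begin{proof}
The probabilities of passing and of failing each change by a factor of at most $e^{\eps''}$ between adjacent datasets. If $\sigma(D)\le r$, combine this with the hypothesis on $f_0$. If $\sigma(D)>r$, the Laplace tail bounds the probability of passing by $e^{-\eps''r/2}$, and we charge that event to the additive term. The same tail bound gives the last claim.
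\end{proof}

\subsection{One secret for every group}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put
\[
s=\lceil(1-\zeta/2)k\rceil,\quad u^*=2k\log n,\quad K=\lceil e^{B-u^*}\rceil.
\]
By Proposition~\ref{prop:startup}, $\tau(u^*)<k$ for large $n$, and so $u^*<B$.

A \emph{group} is an $s$-element subset of $[n]$. A record is a table with one entry from $[K]$ for each group. A dataset is \emph{consistent} if, for every group $S$, the records in $S$ agree on their entry for $S$. This common entry is the \emph{secret} of $S$.

For each $D$, fix a nearest consistent dataset $\hat D$ in Hamming distance, and let $\sigma(D)$ be the distance to it. The mechanism $f_0$ chooses a uniformly random group $S$ and outputs $S$ together with its secret in $\hat D$. Let $f$ be given by Lemma~\ref{lemma:ptr} with $\eps''=\eps$ and $r=\lceil(2s/\eps)\log n\rceil$. Its range has $K\binom ns+1\le e^B$ elements.

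\emph{Privacy.} Let $D,D'$ be adjacent with $\sigma(D)\le r$. Then $\hat D$ and $\hat D'$ differ on a set of at most $2r+2$ records. A group with even one member outside this set has the same secret in both. The hypothesis of Lemma~\ref{lemma:ptr} therefore holds with $\eps'=0$ and
\[
\delta'=\binom{2r+2}s\Big/\binom ns.
\]
The numerator is at most $(e(2r+2)/s)^s=O(\log n)^s$, which is $\binom ns^{o(1)}$ by~(\ref{eq:regime}). Also $e^{-\eps r/2}\le n^{-s}$. By log-concavity, $\binom ns\ge\binom nk^{s/k}$. So the additive term of $f$ is at most
\[
\binom ns^{-1+o(1)}\le\binom nk^{-1+\zeta}.
\]

\emph{Distance.} Let $D$ be a consistent dataset with independent uniform secrets, in which every record outside a group has entry 1 for that group. Let $A_{D,S}$ contain the single pair consisting of $S$ and its secret, and put $A_D=\bigcup_SA_{D,S}$. Then $f(D)(A_D)\ge1-n^{-s}$.

Let $g$ obey $c$, and suppose that $\E[g(D)(A_{D,S})]\ge e^{-u^*}$ for some $S$. Obtain $D'$ by redrawing the secret of $S$. This changes at most $s$ records and makes $D'$ independent of the old secret. Hence $\E[g(D')(A_{D,S})]\le1/K$. Proposition~\ref{prop:attack} gives
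\[
B-u^*\le\log K\le\Phi^s(u^*)\le v_{s+\tau(u^*)}.
\]
By Proposition~\ref{prop:basic}, $B\le v_{s+2\tau(u^*)}$, that is, $k\le s+2\tau(u^*)$. This is false for large $n$, since $\tau(u^*)=o(k)$.

Summing over the groups, we conclude that $\E[g(D)(A_D)]\le n^ke^{-u^*}=n^{-k}$. The distance between $f$ and $g$ is thus at least $1-n^{-s}-n^{-k}$, and $s\to\infty$.
\end{proof}

\subsection{Short records and polynomial time}

A short record cannot store an independent secret for each of superpolynomially many groups. We therefore draw all secrets from one pool of at most $n$ bits. Each group controls a portion of the pool, and the portions overlap. Subsampling and randomized response will hide the overlaps.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Assume that $n$ is large. Let $q$ be a prime between $\log^9n$ and $2\log^9n$, and let $s$ be the largest odd integer with $q^{2s}\le n$. Then $s=\Theta(\log n/\log\log n)$ and $q^s=n^{1/2-o(1)}$. Put
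\begin{gather*}
\eps=\frac1{\log n},\quad r=\log^3n,\quad \Delta=\lceil\log^2n\rceil,\quad\theta=\frac\eps{6\Delta},\\
m=q^{s/11}=n^{1/22-o(1)},\qquad p=m/q^s.
\end{gather*}

\emph{Datasets.} Divide the positions into $s$ blocks of size $N=\lfloor n/s\rfloor$, ignoring the remainder. Assign to the positions distinct polynomials over $\mathbb F_q$ of degree at most $\log n$. Let $L_i\subset\mathbb F_q^2$ be the graph of the polynomial at position $i$. Then $|L_i|=q$, and $|L_i\cap L_{i'}|\le\log n$ for $i\ne i'$. For $x\in\mathbb F_q^2$, the \emph{committee} $C_j(x)$ consists of the positions $i$ in block $j$ with $x\in L_i$.

A \emph{cell} is a tuple $t=(t_1,\dots,t_s)\in(\mathbb F_q^2)^s$. A record holds one sign for each cell, so it has $q^{2s}\le n$ bits. The \emph{vote} $V_j(t)$ is the product of the signs that the members of $C_j(t_j)$ hold for $t$, where an empty product is 1. Let $M_D(t)$ be the majority of the $s$ votes on $t$. A dataset is \emph{consistent} if the votes on every cell are unanimous.

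\emph{The test.} For $z\in[0,\infty)^n$ write $z(C)=\sum_{i\in C}z_i$. Let $\sigma(D)$ be the minimum of $\sum_iz_i$ subject to
\begin{equation}\label{eq:lp}
z(C_j(t_j))+z(C_l(t_l))\ge1\quad\text{whenever }V_j(t)\ne V_l(t).
\end{equation}
The all-ones vector is feasible, and $\sigma=0$ on consistent datasets. If record $i$ changes, every new constraint involves a committee containing $i$, so adding 1 to $z_i$ restores feasibility. Hence $\sigma$ changes by at most 1.

\emph{The mechanism.} A \emph{group} $S=(i_1,\dots,i_s)$ has one position in each block. Its portion of the pool is the set $L_S=L_{i_1}\times\dots\times L_{i_s}$ of $q^s$ cells. The mechanism $f_0$ chooses a uniformly random group $S$ and \emph{keeps} each cell of $L_S$ independently with probability $p$. For each kept cell, independently, it sets $y_t=M_D(t)$ with probability $(1+\theta)/2$ and $y_t=-M_D(t)$ otherwise. For the other cells of $L_S$ it sets $y_t=0$. It outputs $(S,y)$.

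Let $f$ be given by Lemma~\ref{lemma:ptr} with $\eps''=\eps/2$. The linear program has polynomial size, so $f$ runs in polynomial time. Sampling with $n$ bits of precision changes the bounds below by only $2^{-\Omega(n)}$.

\emph{Privacy.} Let $D,D'$ be adjacent with $\sigma(D)\le r$, and let $z$ be optimal for $D$. Call a committee $C$ \emph{loaded} if $z(C)\ge1/2$. Call a cell \emph{contested} if $M_D(t)\ne M_{D'}(t)$.

Changing one record changes at most one vote on each cell. So in $D$ a contested cell has at least $(s-1)/2$ votes of each sign. By~(\ref{eq:lp}), two unloaded committees cannot disagree. Hence at least $(s-1)/2$ of the committees $C_j(t_j)$ of a contested cell are loaded.

Call position $i$ \emph{heavy} if $z_i>(\log^4n)/q$, and \emph{light} otherwise. Since $\sum_iz_i\le r$, at most $q$ positions are heavy. For a light position $i$ in block $j$,
\[
\sum_{x\in L_i}z(C_j(x))\le qz_i+r\log n\le2\log^4n.
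\]
Thus $C_j(x)$ is loaded for at most $4\log^4n\le\sqrt q$ points $x\in L_i$.

The probability that $S$ has $s/4$ or more heavy members is at most $2^s(q/N)^{s/4}$. Suppose that it has fewer. Then each contested cell of $L_S$ has at least $(s-1)/2-s/4\ge s/5$ coordinates $j$ for which $i_j$ is light and $C_j(t_j)$ is loaded. There are at most $2^s$ choices for the set of these coordinates. So the number of contested cells in $L_S$ is at most
\[
2^sq^{s-s/10}\le q^{s-s/11}=1/p.
\]
By a union bound, the probability that $\Delta$ or more of them are kept is at most $1/\Delta!$.

The group and the kept cells are chosen independently of the data. Condition on a choice that keeps fewer than $\Delta$ contested cells. The likelihood ratio of $y$ under $D$ and $D'$ is then at most
\[
\left(\frac{1+\theta}{1-\theta}\right)^\Delta\le e^{3\theta\Delta}=e^{\eps/2}.
\]
By Lemma~\ref{lemma:ptr}, $f$ is \epsdelta-DP with
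\[
\delta=2^s(q/N)^{s/4}+1/\Delta!+e^{-(\log^2n)/4}=n^{-\Omega(s)}.
\]

\emph{Distance.} Let $D$ be uniform among the consistent datasets. Let $A_{D,S}$ be the set of pairs $(S,y)$ such that $y\in\{-1,0,1\}^{L_S}$ has at most $2m$ nonzero entries and
\[
\sum_{t\in L_S}y_tM_D(t)\ge\theta m/2.
\]
Put $A_D=\bigcup_SA_{D,S}$. Under $f_0(D)$, given $S$, the terms of this sum are independent and lie in $[-1,1]$. The sum has mean $\theta m$ and variance at most $m$, and the number of nonzero entries is binomial with mean $m$. Bernstein's inequality and Lemma~\ref{lemma:ptr} give
\[
f(D)(A_D)\ge1-e^{-\Omega(\theta^2m)}-e^{-(\log^2n)/4}.
\]
Since $\theta^2m=n^{1/22-o(1)}$, this is $1-n^{-\omega(1)}$.

Now fix a group $S$, and draw independent uniform signs $\chi_t$ for $t\in L_S$. Obtain $D'$ by having every member of $S$ multiply its sign for $t$ by $\chi_t$. Each committee of a cell $t\in L_S$ contains exactly one member of $S$, so all votes on $t$ are multiplied by $\chi_t$. For fixed $\chi$, this operation permutes the consistent datasets. Hence $D'$ is independent of $\chi$. Given $D'$, the signs $M_D(t)=\chi_tM_{D'}(t)$ for $t\in L_S$ are therefore independent and uniform. By Hoeffding's inequality, every mechanism $g$ satisfies
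\[
\E[g(D')(A_{D,S})]\le e^{-\theta^2m/16}.
\]

Let $g$ be $(\alpha,n^{1/23})$-RDP, so that $\Phi(u)=\frac\alpha{\alpha-1}u+n^{1/23}$. If $\E[g(D)(A_{D,S})]\ge n^{-2s}$, then Proposition~\ref{prop:attack} gives
\[
\frac{\theta^2m}{16}\le\left(\frac\alpha{\alpha-1}\right)^s\left(2s\log n+(\alpha-1)n^{1/23}\right).
\]
The left side is $n^{1/22-o(1)}$. The right side is $n^{1/23+o(1)}$, because $s=o(\log n)$. This is a contradiction. Summing over at most $n^s$ groups gives $\E[g(D)(A_D)]\le n^{-s}$, which proves the theorem.
\end{proof}

\section{Discussion}\label{s:discussion}

\leader{Choosing $\delta$.} The rule $\delta\ll1/n$ is meant to exclude the mechanism that publishes one random record. The first construction of Section~\ref{s:secrets} extends that example to groups. With $\delta$ close to $1/\binom ns$, a mechanism can routinely publish an arbitrarily long secret held by $s$ people. In terms of the exponent of $\delta$, Theorem~\ref{thm:main} says that no worse example exists. Once $\delta$ excludes this behavior for groups slightly larger than the quorum, every mechanism can be repaired.

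\leader{Transferring algorithms and lower bounds.} Consider any problem that specifies acceptable outputs for each dataset, and whose outputs or records have polynomial length. Fix $\alpha$ and \eps. By Theorem~\ref{thm:main} and Remark~\ref{rem:records}, there is a constant $C$ such that an $(\eps,n^{-C\log n})$-DP solution yields an $(\alpha,\eps)$-RDP solution. The new solution uses the same $n$ records, and its success probability differs negligibly. So every accuracy bound that is polynomial in $\log1/\delta$ carries over to RDP, with $\log1/\delta$ replaced by $O(\log^2n)$. Equivalently, every lower bound against RDP holds against \epsdelta-DP at this value of $\delta$. Theorem~\ref{thm:efficient} shows that neither transfer is valid for all negligible $\delta$, even if acceptability can be checked in polynomial time.

\leader{Running the repair.} The repaired mechanism overwrites each record with probability $\eta$, obtaining a dataset $\tilde D$. It draws $j$ with probability $w_j$ and $y$ from $f(\tilde D)$. It releases $y$ with probability
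\[
(1-\eta)\,m_{J-j}(\tilde D)(y)\big/f(\tilde D)(y),
\]
and otherwise releases a sample from $\nu$. This takes one run of $f$ and $n^{O(k)}$ evaluations of its output probabilities. The equivalence is therefore statistical, and we do not claim that it preserves polynomial running time.

\section{Conclusions and Open Questions}\label{s:conclusions}

We have located the value of $\delta$ at which approximate differential privacy stops being statistically more permissive than RDP. In summary:
\begin{itemize}
\item For every growing budget curve, in the regime~(\ref{eq:regime}), the threshold is $\binom nk^{-1\pm o(1)}$, where $k$ is the quorum of the curve.
\item Across the threshold, the worst-case distance to RDP jumps from negligible to almost 1.
\item A negligible $\delta$ does not guarantee a repair, even for a polynomial-time mechanism with vanishing \eps.
\end{itemize}

Two questions are left unresolved.
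\begin{itemize}
\item Suppose that records and outputs both have polynomial length. For a fixed order, our results place $\log1/\delta$ at the threshold between $\Omega(\log^2n/\log\log n)$ and $O(\log^2n)$. We do not know which end is correct.
\item For which natural classes of mechanisms can the repair be carried out in polynomial time?
\end{itemize}

\appendix[Basic Properties of the Quorum]

Throughout, $c$ is a growing curve with $c(\alpha)\ge a\alpha^a$, and $\beta\triangleq a/(1+a)$.

\begin{proposition}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item $G$ is finite, concave and nondecreasing, and grows at most linearly. Moreover, $G(0)\ge a$ and $G(u)\ge au^\beta$.
\item $v_{i+j}\ge v_i+v_j$ for all $i,j\ge0$.
\item Let $0<\xi<1$, $u_0=0$ and $u_{j+1}=u_j+(1-\xi)G(u_j)$. Then $u_j\ge v_i$ whenever $(1-\xi)j\ge i$.
\end{enumerate}
\end{proposition}
\begin{proof}
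1) The function $G$ is the infimum of a nonempty family of increasing affine functions, each at least $a$. This gives everything but the last bound. For that, observe that $u/(\alpha-1)\ge u^\beta$ if $\alpha\le u^{1/(1+a)}$, and $c(\alpha)\ge au^\beta$ otherwise.

2) The increments $v_{j+1}-v_j=G(v_j)$ are nondecreasing, and $v_0=0$.

3) Extend $v_j$ to a function $v(t)$ of real $t\ge0$ by linear interpolation. This function is increasing and convex. Since $\Phi$ is concave and $\Phi(v_j)=v_{j+1}$, we have $\Phi(v(t))\ge v(t+1)$. If $u_j\ge v(t)$, then
\begin{align*}
u_{j+1}&=\xi u_j+(1-\xi)\Phi(u_j)\\
&\ge\xi v(t)+(1-\xi)v(t+1)\ge v(t+1-\xi).
\end{align*}
By induction, $u_j\ge v((1-\xi)j)$.
\end{proof}

The last proposition shows that the cost of naming a group, about $k\log n$, has only a lower-order effect on the quorum.

\begin{proposition}\label{prop:startup}
Suppose that $\log B/\log\log n\to\infty$. Let $k=\tau(B)$ and $u^*=2k\log n$. Then
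\[
k\to\infty,\qquad\tau(u^*)=o(k),\qquad G(u^*)=\omega(\log n).
\]
\end{proposition}
\begin{proof}
Every $v_j$ is finite and $B\to\infty$, so $k\to\infty$. For the second claim we distinguish two cases.

Case I: $\log n\le k^{\beta/2}$. We have $v_j\ge aj$, and hence $v_{2j}\ge jG(v_j)=\Omega(j^{1+\beta})$. Therefore
\[
\tau(u^*)=O\big((u^*)^{1/(1+\beta)}\big)=O\big(k^{(1+\beta/2)/(1+\beta)}\big)=o(k).
\]

Case II: $\log n>k^{\beta/2}$. Then $\log u^*=O(\log\log n)=o(\log B)$. Put $j=\tau(u^*)-1$, so that $v_j<u^*$ and $j<k$. We may assume that $j\ge2$. Since $G$ is concave and $G(0)>0$, the ratios $v_{i+1}/v_i=1+G(v_i)/v_i$ are nonincreasing for $i\ge1$. In other words, $\log v_i$ is concave in $i$. Hence
\[
\frac{j-1}{k-1}\le\frac{\log(v_j/v_1)}{\log(v_k/v_1)}\le\frac{\log(u^*/v_1)}{\log(B/v_1)}\to0.
\]

Finally, $v_i<u^*$ for all $i<\tau(u^*)$, and so
\[
u^*\le\sum_{i<\tau(u^*)}G(v_i)\le\tau(u^*)\,G(u^*).
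\]
Thus $G(u^*)\ge(2k\log n)/\tau(u^*)=\omega(\log n)$.
\end{proof}

\end{document}
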